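# How much worse than a random guess can the thresholded independence rule be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the thresholded independence rule for two normal groups with no assumptions on the number of variables, the means, the common covariance matrix or the fixed threshold. The exact worst-case probability that the rule points in the wrong direction by a given amount is found, and it is the same as for a single variable. The expected classification error can exceed one half, and for groups of comparable size the largest possible excess is of order $n^{-1/2}$.

## 1 Introduction

A common way to build a classifier from gene expression data is to keep the genes with a large $t$-statistic and combine them as if they were independent. The genes are in fact correlated in an unknown way, and unless the threshold is high some of them enter with the wrong sign. High dimensional classifiers have been seen to do systematically worse than chance on new data, a phenomenon called anti-learning (Kowalczyk and Chapelle (2005)). We ask whether correlation can make the thresholded independence rule behave like this, and by how much.

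The existing error bounds all involve the correlation matrix. Bickel and Levina (2004) use its condition number, and Fan and Fan (2008) its largest eigenvalue. Bak, Fenger-Grøn and Jensen (2012) bound the largest eigenvalue, restrict the means, and set the threshold high enough to exclude all false positives. Sharp classification boundaries are known for independent variables (Donoho and Jin (2008), Ingster et al. (2009)) and for a sparse inverse covariance matrix (Fan et al. (2013)). Donoho and Jin also find that at the best threshold most of the selected variables may be false positives. For an arbitrary covariance matrix, the closest result we know is that of Bleakley and Ramdas (2026). They prove that, with one observation from each normal group and no variable selection, the nearest neighbour rule beats chance. For a rule selecting $K$ out of $p$ variables from $n$ observations, a union bound limits the excess over one half to order $(K\log(p)/n)^{1/2}$, which says nothing when many variables are selected.

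Here we take the classifier of Bak et al. (2012) and drop all three of their conditions. We obtain a finite sample bound that is free of $p$, $K$ and the correlations, and we show that it cannot be improved. With equal group sizes, neither thresholding nor correlation alone can raise the expected error above one half. Together they can, at every fixed cutoff for the $t$-statistic. The upper bound extends to penalized discriminant rules and, with a slower rate, to linear support vector machines and logistic regression.

The results are stated in section 2, proved in section 3 and discussed in section 4. The appendix contains two classical inequalities and the limit calculations behind the examples.

## 2 Notation and main results

The training data $x_{ij}\sim N_p(\mu_i,\Sigma)$, $i=0,1$, $j=1,\dots,n_i$, are independent, and $\Sigma$ is positive definite with diagonal entries $\sigma_k^2$. Let $\theta=(\mu_0,\mu_1,\Sigma)$, $\Delta=\mu_1-\mu_0$, $n=n_0+n_1-2\ge1$ and $m=n_0n_1/(n_0+n_1)$. The observed difference $d=\bar x_1-\bar x_0\sim N_p(\Delta,\Sigma/m)$ is independent of the residuals $x_{ij}-\bar x_i$. The pooled variance estimates are $s_k^2$, and $\hat D=\mathrm{diag}(s_k^2)$. We write $|a|_\Sigma=(a^{\mathrm T}\Sigma a)^{1/2}$ and $x_-=\max(-x,0)$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\overline\Phi$.

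For a threshold $\alpha\ge0$ let $h_\alpha(y)=y\,1(|y|>\alpha)$. The thresholded independence rule is

$$\xi(x)=1\big(w^{\mathrm T}(x-\tfrac12(\bar x_0+\bar x_1))>0\big),\qquad w_k=h_\alpha(d_k/s_k)/s_k. \tag{2.1}$$

A variable is thus used when its $t$-statistic exceeds $\sqrt m\alpha$ in absolute value. Define

$$\Psi=\frac{w^{\mathrm T}\Delta}{2|w|_\Sigma},\qquad R=2\sqrt m\,\Psi,\qquad b=\frac{w^{\mathrm T}(\bar x_0+\bar x_1-\mu_0-\mu_1)}{2|w|_\Sigma},$$

all three being zero if $w=0$. Here $R$ is the true group difference in the direction $w$, measured in standard errors. Given the training data, the error probabilities in the two groups are $\overline\Phi(\Psi\pm b)$ when $w\neq0$. In all cases their average is

$$W=\tfrac12-\tfrac12\{\Phi(b+\Psi)-\Phi(b-\Psi)\}. \tag{2.2}$$

So the rule is worse than a random guess exactly when $R<0$.

**Theorem 1.** *The following hold for all $n_0,n_1,p,\theta$, all $\alpha\ge0$ and all $r\ge0$.*

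*(i) We have $P(R<-r)\le\overline\Phi(r)$. Consequently*

$$P\Big(W>\Phi\Big(\frac r{2\sqrt m}\Big)\Big)\le\overline\Phi(r)\qquad\text{and}\qquad EW\le\frac12+\frac1{4\pi\sqrt m}.$$

*(ii) Let $g_\alpha(a)=a(a-\alpha/2)1(a>\alpha)$. With probability at least $\Phi(r)$,*

$$w^{\mathrm T}\Delta\ \ge\ \sum_{k=1}^p g_\alpha\Big(\frac{|\Delta_k|-r\sigma_k/\sqrt m}{s_k}\Big)-\frac{r|w|_\Sigma}{\sqrt m}.$$

*(iii) Simultaneously over all thresholds,*

$$E\sup_{\alpha\ge0}W\le\frac12+\frac1{4\pi\sqrt m}+\sqrt{\frac{\log p}{4\pi m}}.$$

*Remark 1.* Point (ii) refines (i). The variables expressed above the threshold give a positive term, and all wrong signs together cost at most $r$ standard errors. Point (iii) covers a threshold chosen from the data in any way, and its bound tends to one half when $m\to\infty$ and $\log(p)/m\to0$.

*Remark 2.* The proof of (i) applies to any intercept and to any $w$ that is a measurable maximizer of $a^{\mathrm T}d-J(a)$, where $J(-a)=J(a)$. The penalty $J$ may be nonconvex, take the value $+\infty$ and depend on the residuals. This includes soft thresholding, keeping a fixed number of top ranked variables, and penalized versions of Fisher's rule.

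**Theorem 2.**

*(i) For all $n_0,n_1$ with $n\ge5$, all $\alpha\ge0$ and all $r\ge0$,*

$$\sup_{p,\theta}P(R<-r)=\overline\Phi(r).$$

*(ii) If $n_0=n_1$, and either $\alpha=0$ or $\Sigma$ is diagonal, then $EW\le\frac12$.*

*(iii) For every $\lambda>0$ there are $p$, $\Sigma$ and $\nu\in\mathbb R^p$ such that, with $\alpha=\lambda/\sqrt m$ and $\Delta=\nu/\sqrt m$,*

$$\sqrt m\,(EW-\tfrac12)\to c(\lambda)>0\qquad\text{as }m\to\infty.$$

*They can be chosen so that*

$$\liminf_{\lambda\to\infty}c(\lambda)\ge\frac1{4\sqrt{2\pi}}\max_{x>0}\{\phi(x)+x\overline\Phi(x)\}\approx0.0506.$$

*(iv) As $m\to\infty$, we have $\sup_{p,\theta}\sqrt m\,(E\sup_\alpha W-\frac12)\to\infty$.*

*Remark 3.* The constant in (iii) should be compared with the upper bound $1/(4\pi)\approx0.0796$. Point (iv) shows that the term with $p$ in Theorem 1(iii) cannot be replaced by a constant multiple of $m^{-1/2}$.

Our last result concerns the rules $1(w^{\mathrm T}x+w_0>0)$ for which $(w,w_0)$ minimizes

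$$\sum_{i,j}\ell_i\big((2i-1)(w^{\mathrm T}x_{ij}+w_0)\big)+J(w). \tag{2.3}$$

We define $\Psi$ and the average error $W$ as before.

**Theorem 3.** *Let $\ell_0,\ell_1$ be nonincreasing, let $J$ be even and nonrandom, and let $n_*=\min(n_0,n_1)\ge2$. Suppose that almost surely the minimum of (2.3) is attained with a unique $w$, and that $(w,w_0)$ is chosen measurably. Then $EW\le\frac12+(\pi\log n_*)^{-1/2}$, whatever the values of $p$ and $\theta$.*

## 3 Proofs

Theorem 1 rests on the following lemma. The idea is that two nearly opposite noise vectors cannot both mislead the rule.

**Lemma 4.** *Let $Z\sim N_p(\nu,C)$, and let $w:\mathbb R^p\to\mathbb R^p$ be a Borel map such that, for some function $g$,*

$$(w(y)+w(y'))^{\mathrm T}(y+y')\ge4g\big(\tfrac12(y+y')\big)\qquad\text{for all }y,y'. \tag{3.1}$$

*Let $r\ge0$, and let $S$ be a number with $S\le g(\nu+C^{1/2}v)$ whenever $|v|\le r$. Then*

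$$P\big(w(Z)^{\mathrm T}\nu+r|w(Z)|_C<S\big)\le\overline\Phi(r).$$

*Proof.* Write $Z=\nu+C^{1/2}u$, where $u$ has the standard normal law $\gamma$ on $\mathbb R^p$. Let $A$ be a compact set of values of $u$ for which the event occurs. Take $u,u'\in A$, with corresponding vectors $w,w'$, and put $v=(u+u')/2$. If $|v|\le r$, then (3.1) and the Cauchy–Schwarz inequality give

$$4S\le2(w+w')^{\mathrm T}(\nu+C^{1/2}v)\le2(w^{\mathrm T}\nu+r|w|_C)+2(w'^{\mathrm T}\nu+r|w'|_C)<4S,$$

which is impossible. Hence $|u+u'|>2r$ for all $u,u'\in A$. The closed $r$-neighbourhood $A_r$ of $A$ is therefore disjoint from $-A_r$, so $\gamma(A_r)\le\frac12$. The isoperimetric inequality, Lemma 5(i), now gives $\Phi^{-1}(\gamma(A))+r\le0$. Taking the supremum over $A$ proves the lemma. □

*Proof of Theorem 1.* Among intervals of a given length, the one centred at zero has the largest standard normal probability. So for any value of $b$, (2.2) gives

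$$W\le\Phi(\Psi_-)\le\frac12+\frac{\phi(0)R_-}{2\sqrt m}. \tag{3.2}$$

For real $y,y'$ and $a=(y+y')/2$ we claim that

$$(h_\alpha(y)+h_\alpha(y'))(y+y')\ge4g_\alpha(|a|).$$

By symmetry assume $a\ge0$ and $y\ge y'$. The left side is nonnegative because $h_\alpha$ is odd and nondecreasing, which settles the case $a\le\alpha$. If $a>\alpha$, then $h_\alpha(y)=y$ and $h_\alpha(y')\ge y'-\alpha$. The left side is then at least $(2a-\alpha)2a=4g_\alpha(a)$.

Now condition on the residuals. By the claim, the map $d\mapsto w$ in (2.1) satisfies (3.1) with $g(y)=\sum_kg_\alpha(|y_k|/s_k)$. Take $\nu=\Delta$ and $C=\Sigma/m$. For $|v|\le r$ we have $|(C^{1/2}v)_k|\le r\sigma_k/\sqrt m$. Since $g_\alpha$ is nondecreasing, Lemma 4 applies with $S$ equal to the sum in (ii), and (ii) follows. This sum is nonnegative, so $P(R<-r)\le\overline\Phi(r)$. Integration gives $ER_-\le\phi(0)$, and (3.2) completes the proof of (i).

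Next let $w$ and $w'$ maximize $a^{\mathrm T}y-J(a)$ and $a^{\mathrm T}y'-J(a)$, with $J$ even. Comparing $w$ with $-w'$, and $w'$ with $-w$, gives

$$w^{\mathrm T}y-J(w)\ge-w'^{\mathrm T}y-J(w'),\qquad w'^{\mathrm T}y'-J(w')\ge-w^{\mathrm T}y'-J(w).$$

Their sum is (3.1) with $g=0$, which proves Remark 2.

In particular, the rule that keeps the $K$ largest absolute $t$-statistics maximizes $a^{\mathrm T}d-\frac12a^{\mathrm T}\hat Da$ over vectors with at most $K$ nonzero entries, and so it satisfies (i). For each $\alpha$, the vector $w$ is either zero or one of the $p$ vectors obtained in this way. Thus $P(\sup_\alpha R_->r)\le p\overline\Phi(r)$. Using $\overline\Phi(a+x)\le e^{-a^2/2}\overline\Phi(x)$ for $a,x\ge0$, we get $E\sup_\alpha R_-\le\sqrt{2\log p}+\phi(0)$. Point (iii) follows from (3.2). □

*Proof of Theorem 2.* We shall use the following consequence of the Chebyshev and Markov inequalities. Let $v_1,\dots,v_q$ be independent and identically distributed, and put $T_1=\sum v_k$ and $T_2=\sum v_k^2$. If $q(Ev_1)^2/Ev_1^2\to\infty$, then

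$$T_1/(qEv_1)\to1\quad\text{and}\quad T_2/T_1^2\to0\quad\text{in probability}. \tag{3.3}$$

*Point (i).* Fix $\rho>r$. Let the $k$th variable be $f+e_k$, where $f\sim N(i\rho/\sqrt m,1)$ in group $i$ and the $e_k$ are independent standard normal variables. With $v_k=w_k$ we have $R=\rho T_1/(T_1^2+T_2)^{1/2}$.

Given the training values of $f$, the $w_k$ are independent and identically distributed. Here $d_k\sim N(y,1/m)$ with $y=\bar f_1-\bar f_0$, and $ns_k^2$ is an independent noncentral $\chi^2(n)$ variable. So $w_k$ has a finite second moment when $n\ge5$, and its mean has the sign of $y$. By (3.3), $R\to\rho\,\mathrm{sign}(y)$ in probability as $p\to\infty$. Hence $P(R<-r)\to\overline\Phi(\rho)$, and we let $\rho\downarrow r$.

*Point (ii).* When $n_0=n_1$, the midpoint $\frac12(\bar x_0+\bar x_1)$ has covariance $\Sigma/(4m)$ and is independent of $(d,\hat D)$. Therefore $EW=E\overline\Phi(R/\sqrt{4m+1})$.

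For diagonal $\Sigma$, condition on $\hat D$ and all the $|d_k|$. Then $R=\sum_{k:\Delta_k\ne0}c_k\,\mathrm{sign}(d_k\Delta_k)$ with fixed $c_k\ge0$. The signs are independent, and each is positive with probability at least $\frac12$. So $R$ is stochastically at least as large as a symmetric variable, and $EW\le\frac12$.

For $\alpha=0$, condition on $\hat D$ and write $\Sigma^{1/2}\hat D^{-1}\Sigma^{1/2}=O\Lambda O^{\mathrm T}$, with $O$ orthogonal and $\Lambda$ diagonal. Put $d'=O^{\mathrm T}\Sigma^{-1/2}d$, and define $\Delta'$ likewise. Then $R=\sqrt m\,d'^{\mathrm T}\Lambda\Delta'/|\Lambda d'|$, where $d'$ has independent coordinates. The same argument applies.

*Point (iii).* We first remove the sample size from the problem. For a vector $Z\sim N(\nu,\Sigma)$ with unit variances and positive definite $\Sigma$, define its *score* by

$$R^*=\nu^{\mathrm T}h_\lambda(Z)/|h_\lambda(Z)|_\Sigma,$$

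where $h_\lambda$ acts coordinatewise. If $h_\lambda(Z)=0$ we call $Z$ *silent* and put $R^*=0$.

With the scaling in (iii), $\sqrt m\,d$ has the law of $Z$, while $s_k\to1$ and $b\to0$ in probability. Hence $R\to R^*$ in distribution. Since $R^2\le\nu^{\mathrm T}\Sigma^{-1}\nu$, the mean value theorem in (2.2) and bounded convergence give

$$\sqrt m\,(EW-\tfrac12)\to-\tfrac12\phi(0)\,ER^*. \tag{3.4}$$

For an ordered list of blocks of variables, let $R^\circ$ be the score of the first block that is not silent, and zero if all are silent. By Lemma 6 it is enough to obtain the required expectations for $R^\circ$. We use blocks of the form

$$Z_k=\epsilon(F+\rho)+\sqrt{1-\epsilon^2}\,e_k,\qquad k=1,\dots,q, \tag{3.5}$$

with $\rho>0$ and $0<\epsilon<1$. Here $F$ and the $e_k$ are independent standard normal variables. The blocks share $F$, and each has its own $e_k$. Lemma 7 describes four types, (a) to (d). Types (a) and (b) have a negative score when $F$ is sufficiently negative. Types (c) and (d) have a score near zero, and serve to cover the outcomes where the others would have a positive score.

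For fixed $\lambda$ we use three blocks. The second is of type (d) with $\rho=2$, and the third is of type (a) with $\rho=1$. The first consists of the noise variables $e_k$ of the second block. It has score zero, and it is silent on an event $G$ that has positive probability and is independent of $F$. The joint mean arises from shifting $F$ by $2$ and the noise variables of the third block by $-1$. It therefore lies in the range of the joint covariance matrix, as Lemma 6 requires.

We have $ER^\circ=P(G)E(R^\circ\mid G)$. Passing to the limits in Lemma 7(a) and (d),

$$E(R^\circ\mid G)\to E\big[e^{-\beta|F+2|}\,\mathrm{sign}(F+1)\big].$$

Multiplied by $\beta/2$, the right side tends to $-\phi(2)$ as $\beta\to\infty$. So $ER^\circ<0$ for suitable finite parameters, and (3.4) gives $c(\lambda)>0$.

For large $\lambda$, fix $0<x<a_K<\dots<a_1<a_0=\infty$ and $L>x$. The list starts with a block of type (c) with $\rho=L$ and $\tau=L-x$. It continues with blocks $j=1,\dots,K$ of type (b), with $\rho_j=(a_j+x)/2$ and $\tau_j=(a_j-x)/2$. Let $\lambda\to\infty$, then $\beta\to\infty$, and then $L\to\infty$. In this limit the initial block has score zero and is silent exactly when $-F>x$. On that event, block $j$ is silent if $-F<a_j$ and has score $-\rho_j$ if $-F>a_j$. By bounded convergence at each step,

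$$ER^\circ\to-\sum_{j=1}^K\frac{a_j+x}2\,P(a_j<-F<a_{j-1}).$$

As the grid is refined and extended, this tends to

$$-\tfrac12\int_x^\infty(u+x)\phi(u)\,du=-\tfrac12\{\phi(x)+x\overline\Phi(x)\}.$$

Together with (3.4) this proves (iii).

*Point (iv).* Take $K$ blocks of type (a) with the same $\rho$, but now with independent factors $F_1,\dots,F_K$. Choose cutoffs $\lambda_j$ and sizes $q_j$ in turn. First take $\lambda_j$ so large that, with probability near one, the earlier blocks are silent at $\lambda_j$. Then take $q_j$ so large that, with probability near one, block $j$ has a score near $\rho\,\mathrm{sign}(F_j+\rho)$ at $\lambda_j$.

The construction in Lemma 6 does not depend on the cutoff. It thus gives a single vector whose score is below $-\rho/2$ at some $\lambda_j$, with probability as close as we wish to $1-\Phi(\rho)^K$. For large $K$ this probability exceeds $\frac12$. We always have $\sup_\alpha W\ge\frac12$, because $w=0$ for large $\alpha$. The argument for (3.4), applied jointly at the $K$ cutoffs, now gives

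$$\liminf_{m\to\infty}\sqrt m\,\big(E\sup_\alpha W-\tfrac12\big)\ge\rho\,\phi(0)/8,$$

and $\rho$ is arbitrary. □

*Proof of Theorem 3.* A common translation of the data is absorbed by $w_0$, so we may assume $\mu_0+\mu_1=0$. The arguments of $\ell_i$ in (2.3) are then the margins

$$\tfrac12w^{\mathrm T}\Delta+w^{\mathrm T}\Sigma^{1/2}u_{ij}+(2i-1)w_0,$$

with independent standard normal vectors $u_{ij}$. Put $\|u\|=\max_{ij}|u_{ij}|$. For $r>0$ let $A$ be the set of $u$ for which the minimizing $w$ exists, is unique and has $\Psi<-r$. We may assume that $A$ is nonempty.

Suppose that $u,u'\in A$ and $\|u+u'\|\le2r$. Label them so that the minimum at $u$, attained by $(w,w_0)$, is no larger than the minimum at $u'$. The margins of $(-w,w_0)$ at $u'$ exceed those of $(w,w_0)$ at $u$ by

$$-w^{\mathrm T}\Delta-w^{\mathrm T}\Sigma^{1/2}(u_{ij}+u'_{ij})>0.$$

So $-w$ is the minimizer at $u'$. It has $\Psi>r$, a contradiction. Thus $A$ and $-A$ are at least $2r$ apart in the norm $\|\cdot\|$, and in particular $P(A)\le\frac12$.

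The rest is the hypercontractive argument for influences of Talagrand (1994), in the form given by Cordero-Erausquin and Ledoux (2012); see also Keller et al. (2012). With distances in $\|\cdot\|$, let

$$f(u)=\tfrac12\min\{\mathrm{dist}(u,-A),2r\}-\tfrac12\min\{\mathrm{dist}(u,A),2r\}.$$

This function is odd and equals $r$ on $A$. It is 1-Lipschitz for $\|\cdot\|$, so the gradients with respect to the $u_{ij}$ satisfy $\sum_{ij}|\nabla_{ij}f|\le1$ almost everywhere. It is also invariant under permutations within each group. Hence the numbers $\kappa_{ij}=E|\nabla_{ij}f|$ sum to at most one, and each is at most $1/n_*$. By Lemma 5(ii),

$$2r^2P(A)\le\mathrm{Var}f\le\int_0^1\sum_{ij}\kappa_{ij}^{2/(1+s)}\,ds\le\int_0^1n_*^{-(1-s)/2}\,ds\le\frac2{\log n_*}.$$

Integrating $P(\Psi<-r)\le\min\{\frac12,(r^2\log n_*)^{-1}\}$ gives $E\Psi_-\le(2/\log n_*)^{1/2}$. The result follows from (3.2), which holds for any intercept. □

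## 4 Discussion

The bounds of Bickel and Levina (2004), Fan and Fan (2008) and Bak et al. (2012) say when an independence rule works well. Theorem 1 says what remains when their conditions fail. Table 1 gives the bounds for the sample sizes considered by Bak et al. With 20 observations in each group and a fixed threshold, no number of genes and no correlation structure can raise the expected error above 0.526. An expected error clearly above that level requires a departure from the normal model with common covariance, or a threshold chosen from the data.

| $n_0=n_1$ | $EW$, any $p$ | 95% quantile of $W$, any $p$ | $E\sup_\alpha W$, $p=1000$ |
|---|---|---|---|
| 20 | 0.526 | 0.603 | 0.760 |
| 40 | 0.518 | 0.573 | 0.684 |
| 80 | 0.513 | 0.552 | 0.630 |

Table 1: Upper bounds from Theorem 1, valid for all means and all covariance matrices.

The examples in Theorem 2(iii) are extreme. They use many nearly identical variables, and for moderate $\lambda$ the constant $c(\lambda)$ is very small. They show that Theorem 2(ii) has no general version and that the order $m^{-1/2}$ is correct.

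Three points remain open. We have located the best constant for the expected excess only between about $0.0506$ and $0.0796$. For data dependent thresholds we know that some growth with $p$ is necessary, but not whether $\sqrt{\log p}$ is the right order. We also do not know whether the rate in Theorem 3 can be improved for convex losses.

## Appendix

Here we state the two Gaussian inequalities used above and carry out the calculations for the examples.

**Lemma 5.** *Let $u$ have the standard normal law $\gamma$ on a Euclidean space.*

*(i) If $A$ is compact and $A_r$ is its closed $r$-neighbourhood, then $\gamma(A_r)\ge\Phi(\Phi^{-1}(\gamma(A))+r)$.*

*(ii) Split the coordinates into blocks, and let $\nabla_j$ be the gradient in block $j$. For Lipschitz $f$,*

$$\mathrm{Var}f\le\int_0^1\sum_j\big(E|\nabla_jf|^{1+s}\big)^{2/(1+s)}ds.$$

*Proof.* Point (i) is due to Sudakov and Tsirelson (1978) and Borell (1975). For (ii), let $P_t$ be the Ornstein–Uhlenbeck semigroup. We have the standard identity $\mathrm{Var}f=2\int_0^\infty e^{-2t}E|P_t\nabla f|^2dt$, and $|P_t\nabla_jf|\le P_t|\nabla_jf|$. Apply the inequality $\|P_tg\|_2\le\|g\|_{1+e^{-2t}}$ of Nelson (1973) and substitute $s=e^{-2t}$. □

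**Lemma 6.** *Let $Z=(Z^1,\dots,Z^K)\sim N(\nu,\Sigma)$ have unit variances. Suppose that each block $Z^j$ has a positive definite covariance matrix and that $\nu$ lies in the range of $\Sigma$. Then there is a sequence of normal vectors, with unit variances and positive definite covariance matrices, whose scores are uniformly bounded and converge in probability to $R^\circ$ for every $\lambda>0$.*

*Proof.* For an integer $M\ge2$, replace each variable $Z_k$ of block $j$ by $M^{K-j}$ copies $\sqrt{1-M^{-2}}\,Z_k+e'/M$, each with its own independent standard normal $e'$. Let $w$ be the thresholded vector of copies, and let $v_k$ be the sum of its entries over the copies of $Z_k$. If $w\ne0$, the score is

$$\frac{\nu^{\mathrm T}v}{\{|v|_\Sigma^2+|w|^2/(M^2-1)\}^{1/2}}.$$

Writing $\nu=\Sigma a$, this is at most $|a|_\Sigma$ in absolute value.

The number of copies is polynomial in $M$, so the largest difference between a copy and its original tends to zero in probability as $M\to\infty$. Almost surely no $|Z_k|$ equals $\lambda$. Hence, with probability tending to one, the copies of all silent blocks are silent. If $j$ is the first block that is not silent, then $v/M^{K-j}$ tends to $h_\lambda(Z^j)$ padded with zeros, and $|w|^2=O_P(M^{K-j})$. So the score tends to that of block $j$. □

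**Lemma 7.** *The score of the block (3.5) is at most $\rho$ in absolute value. Condition on $F$, put $y=F+\rho$, and fix $\beta,\tau>0$. The following hold, with convergence of scores in probability.*

*(a) Let $\lambda$ be fixed, $\epsilon^2=\frac12$ and $q\to\infty$. If $y\ne0$, the score tends to $\rho\,\mathrm{sign}(y)$.*

*(b) Let $\lambda\to\infty$, $\epsilon^2=\frac12$ and $q=\lceil1/\overline\Phi(\sqrt2\lambda-\tau)\rceil$. If $|y|<\tau$, the probability of silence tends to one. If $|y|>\tau$, the score tends to $\rho\,\mathrm{sign}(y)$.*

*(c) Let $\lambda\to\infty$, $\epsilon=\beta/\lambda$, $\lambda'=\lambda/\sqrt{1-\epsilon^2}$ and $q=\lceil1/\{2\overline\Phi(\lambda')\cosh(\beta\tau)\}\rceil$. The score tends to zero, and the probability of silence tends to $\exp\{-\cosh(\beta y)/\cosh(\beta\tau)\}$.*

*(d) Let $\lambda>0$ be fixed, $\epsilon\to0$ and $q=\lceil\beta(1-2\overline\Phi(\lambda))/(\epsilon\phi(\lambda))\rceil$. Given $G=\{\max_k|e_k|\le\lambda\}$, the score tends to zero, and the probability of silence tends to $e^{-\beta|y|}$.*

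*Proof.* Let $v_k=h_\lambda(Z_k)$, and let $N$ be the number of nonzero $v_k$. Under the conditioning, $N$ is binomial with some success probability $\eta$. For $N\ge1$ the score is

$$\frac{\rho T_1}{\{T_1^2+(\epsilon^{-2}-1)T_2\}^{1/2}}.$$

Its absolute value is at most $\rho$. Since $T_1^2\le NT_2$, it is also at most $\rho\epsilon\{N/(1-\epsilon^2)\}^{1/2}$.

Proof of (a). The mean $Ev_1$ has the sign of $y$, so (3.3) applies.

Proof of (b). Here $\eta=\overline\Phi(\sqrt2\lambda-y)+\overline\Phi(\sqrt2\lambda+y)$. From $\overline\Phi(z)\sim\phi(z)/z$ we get $q\eta\to0$ if $|y|<\tau$, and $q\eta\to\infty$ if $|y|>\tau$. In the second case $Ev_1\sim\mathrm{sign}(y)\lambda\eta$ and $Ev_1^2\sim\lambda^2\eta$, so (3.3) applies.

Proof of (c). With $\epsilon'=\epsilon/\sqrt{1-\epsilon^2}$ we have $\epsilon'\to0$ and $\lambda'\epsilon'\to\beta$. Hence

$$\eta=\overline\Phi(\lambda'-\epsilon'y)+\overline\Phi(\lambda'+\epsilon'y)\sim2\overline\Phi(\lambda')\cosh(\beta y).$$

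So $N$ has a Poisson limit with mean $\cosh(\beta y)/\cosh(\beta\tau)$, and $\epsilon\sqrt N\to0$ in probability.

Proof of (d). Given $G$, the $e_k$ are independent standard normal variables truncated to $[-\lambda,\lambda]$. The event $|Z_k|>\lambda$ corresponds to an interval of length $\epsilon|y|+O(\epsilon^2)$ at one end of this range. Thus $q\eta\to\beta|y|$. Again $N$ has a Poisson limit, and $\epsilon\sqrt N\to0$ in probability. □
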